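# When Unfairness Penalties Backfire

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression problems in which statistical parity between two groups is measured by the Kolmogorov distance but promoted through a more tractable penalty. Rychener, Taşkesen and Kuhn showed that squared maximum mean discrepancies have unbiased mini-batch gradients and that stochastic gradient descent converges if the kernel is smooth. We ask whether such results can be combined with a parity guarantee. Call a penalty *safe* if it never makes the optimal predictor less fair than the unpenalized one. We prove that no non-trivial penalty with a smooth unbiased estimator and a light-tailed batch size is safe. At every penalty weight, it can raise the unfairness from almost 0 to almost 1. For batch sizes with tails $\exp(-cn/\log^\beta n)$, this impossibility holds exactly when $\beta\le2$. We then drop smoothness and characterize all safe weakly continuous integral probability metrics. The Laplace kernel and the energy distance are safe, whereas the Gaussian kernel fails at all positive weights on a single instance. For the energy distance we also determine the exact worst-case unfairness at every weight.

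## 1. Introduction

Predicted scores are usually turned into decisions by thresholding. Statistical parity (SP) at level $\varepsilon$ requires that every threshold select two demographic groups at rates that differ by at most $\varepsilon$ [1]. Equivalently, the two score distributions must be $\varepsilon$-close in Kolmogorov distance. This distance is ill-suited to gradient methods, so one typically trains with a substitute and reports the Kolmogorov distance afterwards.

Rychener, Taşkesen and Kuhn [21] develop this approach for integral probability metrics (IPMs). For a squared maximum mean discrepancy (MMD), they construct unbiased gradient estimators from batches of random size. For smooth kernels, they also establish a convergence rate for stochastic gradient descent (SGD). These theorems concern the penalized objective. They leave open what minimizing it does to the Kolmogorov distance.

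**Contributions.** We study the most modest guarantee one could ask for: adding the penalty should not increase the SP-unfairness of the optimal predictor. Our main result shows that the theorems of [21] cannot be supplemented with this guarantee, even if the MMD is replaced by an arbitrary penalty. Every non-trivial penalty with a smooth unbiased estimator and a light-tailed batch size turns some almost perfectly fair predictor into an almost perfectly unfair one (Theorem 1). A matching construction locates the critical batch size tail at $\exp(-cn/\log^2n)$ (Theorem 2).

We then identify what can be achieved without smoothness. A weakly continuous IPM offers the guarantee if and only if truncating the difference of the two distribution functions never increases it (Theorem 3). For kernels, this becomes an explicit inequality between the kink on the diagonal and the curvature off the diagonal (Corollary 1). Finally, we prove sharp unfairness bounds for the energy distance (Theorem 4 and Proposition 2). This is the penalty used in the experiments of [21], and its kernel is not smooth.

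**Related work.** MMD penalties were used for fair learning by Prost et al. [20]. The bias of mini-batch gradients of probability metrics is studied in [3, 6]. Lohaus et al. [17] show that common relaxations of fairness constraints can be satisfied by unfair classifiers. Our lower bound also covers penalties that vanish only under exact parity. Closest in motivation, Jin et al. [14] observe empirically that the $\mathcal L^1$- and Kolmogorov distances can rank predictors differently. Optimal fair regressors have been described via optimal transport under exact parity [8, 16] and under Wasserstein or total variation relaxations [9, 11, 22]. We use the same reduction to a problem over distributions. We are not aware of an earlier impossibility theorem for smooth mini-batch penalties or of a classification of safe IPMs.

Several of our tools are classical. Halmos [12] showed that functionals with fixed-sample unbiased estimators are polynomial. Nacu and Peres [18] showed that exponential sample size tails force analyticity. We use quasi-analyticity [10] in the same spirit. Our construction combines the infinite convolutions of Ingham [13] with a Poisson product estimator as in [4]. The truncation criterion is modeled on the invariance criteria for Dirichlet forms and convex functionals in Hilbert space [2, 5, 7], with a transport cost in place of the Hilbert norm.

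Section 2 defines safety and presents an example. Section 3 treats smooth penalties, Section 4 treats IPMs, and Section 5 concludes. All proofs are in the appendix.

**Notation.** We write $\mathcal P$ for the compact space of probability distributions on $[0,1]$ with the weak topology. A pair $Q=(Q_0,Q_1)\in\mathcal P^2$ has cumulative distribution functions (CDFs) $F_0,F_1$, and we set $\Delta=F_0-F_1$. The $\mathcal L^r$-distance is $d_r(Q)=\|\Delta\|_{\mathcal L^r}$. Thus $d_\infty$ is the Kolmogorov distance, and $2d_2^2$ is the energy distance. We write $x_+=\max\{x,0\}$ and $T_cx=\max\{-c,\min\{x,c\}\}$. The constant $C$ may change from line to line.

## 2. Unfairness Penalties in Supervised Learning

Fix group probabilities $p_0,p_1>0$ with $p_0+p_1=1$. An *instance* is a distribution of features $X$, a target $Y\in[0,1]$ and a protected attribute $A\in\{0,1\}$ with $\mathbb P[A=a]=p_a$. We assume that $X=(X',A,V)$, where $V$ is uniform on $[0,1]$ and independent of $(X',Y,A)$. The feature $V$ allows predictors to break ties.

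As in [21, Section 2], the distribution is known and all measurable hypotheses are available. We let $\mathcal H$ be the set of Borel functions of $X$ with values in $[0,1]$. For $h\in\mathcal H$, let $Q^h\in\mathcal P^2$ consist of the distributions of $h(X)$ given $A=0$ and given $A=1$. The SP-unfairness of $h$ is $d_\infty(h)=d_\infty(Q^h)$.

**Definition 1 (Penalty).** A *penalty* is a lower semi-continuous function $U:\mathcal P^2\to[0,\infty)$ that vanishes whenever $Q_0=Q_1$. It is *non-trivial* if it is not identically zero, and *faithful* if it vanishes only when $Q_0=Q_1$.

A penalty may depend on $p_0$ and $p_1$. Given a weight $\lambda>0$, the fair learning problem is

$$
\min_{h\in\mathcal H}\ \mathbb E[(h(X)-Y)^2]+\lambda U(Q^h). \tag{1}
$$

Minimizers exist by Lemma 1. Without the penalty, the minimizer is $m(X)=\mathbb E[Y|X]$. We write $M=(M_0,M_1)=Q^m$.

**Definition 2 (Safety).** A penalty is *safe* if $d_\infty(h)\le d_\infty(m)$ for every instance, every $\lambda>0$ and every minimizer $h$ of (1).

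When this inequality fails, the penalty has made the predictor both less accurate and less fair. This can happen along the entire regularization path.

**Proposition 1 (The Gaussian kernel backfires at every weight).** *Let $U$ be the squared MMD with kernel $K(z,z')=\exp(-(z-z')^2/(2\sigma^2))$, where $\sigma>0$. Fix $\eta\in(0,\frac12)$ and $0<z<y<1$ with $y-z\ne\sigma$. Consider an instance with*

$$
M_0=(1-\eta)\delta_z+\eta\,\delta_{y-p_1d},\qquad M_1=(1-\eta)\delta_z+\eta\,\delta_{y+p_0d}.
$$

*If $d>0$ is sufficiently small, then $d_\infty(m)=\eta$, but $d_\infty(h)\ge1-\eta$ for every $\lambda>0$ and every minimizer $h$ of (1).*

Here most members of both groups initially receive the same score $z$. In reacting to the remaining individuals, the penalty pulls the two majorities apart. The displacement is small, but a threshold placed in the gap selects all of one group and almost none of the other.

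## 3. Smooth Penalties and Unbiased Gradient Estimators

One might hope to avoid this effect by using another kernel, a higher-order statistic or larger batches. The following definition covers all of these options. For a $C^2$ function $u$, let $\|u\|$ be the sum of the sup norms of $u$ and of all its partial derivatives of orders one and two.

**Definition 3 (Smooth estimator).** A penalty $U$ has a *smooth estimator* with random batch size $N\ge1$ if there are functions $u_n\in C^2([0,1]^{2n})$ with $\sup_n\|u_n\|<\infty$ such that

$$
U(Q)=\mathbb E\big[u_N(Z^0_1,\dots,Z^0_N,Z^1_1,\dots,Z^1_N)\big]\qquad\forall Q\in\mathcal P^2.
$$

Here $N$ and the samples $Z^a_i\sim Q_a$ are independent, and the law of $N$ does not depend on $Q$.

Suppose that a hypothesis $h_\theta$ is uniformly Lipschitz and smooth in $\theta$. Differentiating $u_N$ through the sampled predictions then gives a gradient estimator that is unbiased, bounded and Lipschitz in $\theta$. These are the properties behind the convergence rate in [21, Section 4.2].

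We grade batch sizes by the following condition, which becomes weaker as $\beta\ge0$ grows:

$$
\mathbb E\Big[\exp\big(cN/\log^\beta(e+N)\big)\Big]<\infty\quad\text{for some }c>0. \tag{$\mathrm T_\beta$}
$$

The batches of [21] are determined by the protected attributes alone and have geometric tails. Their unequal group sizes can be padded with unused samples and averaged out. Hence, for $C^2$ kernels, the estimator of [21] fits Definition 3 and satisfies $(\mathrm T_0)$.

**Theorem 1 (Smooth penalties backfire).** *Let $U$ be a non-trivial penalty with a smooth estimator that satisfies $(\mathrm T_\beta)$ for some $\beta\le2$. For every $\lambda>0$ and $\eta\in(0,\frac12)$ there is an instance such that*

1. *$M_0$ and $M_1$ are within total variation distance $\eta$, so that $d_\infty(m)\le\eta$;*
2. *every minimizer $h$ of (1) satisfies $d_\infty(h)>1-\eta$.*

*The distributions $M_0$ and $M_1$ can be chosen either finitely supported or with smooth positive densities.*

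The idea is as follows. To keep a large shared atom together, a smooth penalty must exert the same force on both groups at that atom. The difference of the two forces is a quasi-analytic function of the probabilities of the atoms. If it vanishes when the shared atom is large, then it vanishes always. The penalty then depends only on the pooled distribution and is therefore zero.

In the finitely supported instance, the optimal predictor ignores $V$ and assigns one value to each of finitely many types. The failure thus persists for every smaller hypothesis space containing such predictors.

The exponent $2$ cannot be improved.

**Theorem 2 (Sharpness of the tail condition).** *For every $\beta>2$ there is a faithful and safe penalty with a smooth estimator that satisfies $(\mathrm T_\beta)$.*

This penalty is an infinite sum of local tests. Each test becomes active only when it can certify the sign of $\Delta$ on an interval. The construction serves to locate the threshold and is not meant for practical use.

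## 4. Safe Integral Probability Metrics

We now give up smoothness. Let $\Psi$ be a uniformly bounded family of continuous functions on $[0,1]$, and consider the IPM

$$
\mathcal D_\Psi(Q)=\sup_{\psi\in\Psi}\Big|\int\psi\,\mathrm d(Q_0-Q_1)\Big|.
$$

The $\mathcal L^r$-distances for $1\le r\le\infty$, the total variation distance and all MMDs with continuous kernels have this form. Throughout this section, $\rho:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $\rho(0)=0$.

### 4.1. Classification

For $Q\in\mathcal P^2$ and $c\ge0$, let $\bar F=p_0F_0+p_1F_1$ be the pooled CDF. Define the *truncated pair* $Q^c$ through the functions

$$
F_0^c=\bar F+p_1T_c\Delta,\qquad F_1^c=\bar F-p_0T_c\Delta.
$$

These are CDFs by Lemma 2. The pair $Q^c$ has the same pooled distribution as $Q$, and its CDF difference is $T_c\Delta$.

**Theorem 3 (Safe IPMs).** *The penalty $\rho(\mathcal D_\Psi)$ is safe if*

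$$
\mathcal D_\Psi(Q^c)\le\mathcal D_\Psi(Q)\qquad\forall Q\in\mathcal P^2,\ c\ge0. \tag{2}
$$

*If $\mathcal D_\Psi$ is weakly continuous, then (2) is also necessary.*

In particular, all $\mathcal L^r$-distances and the total variation distance yield safe penalties. The necessity proof uses only instances in which $M_0$ and $M_1$ have densities between $\frac12$ and $\frac32$. Unsafe weakly continuous IPMs therefore fail even when the scores are not concentrated.

**Corollary 1 (Safe kernels).** *Suppose that the MMD of a continuous kernel satisfies*

$$
d^2_{\rm MMD}(Q)=\int_0^1\alpha(t)\Delta(t)^2\,\mathrm dt+\int_0^1\!\!\int_0^1b(s,t)\Delta(s)\Delta(t)\,\mathrm ds\,\mathrm dt \tag{3}
$$

*with $\alpha$ and $b$ integrable and $b$ symmetric. Then $\rho(d_{\rm MMD})$ is safe if and only if*

$$
\kappa(t):=\alpha(t)-\int_0^1|b(s,t)|\,\mathrm ds\ge0\quad\text{for almost every }t.
$$

Formula (3) is obtained by integrating by parts in each argument of the kernel.

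**Example 1 (Smooth kernels).** If $K$ has a Lipschitz gradient, then $\alpha=0$ and $b=\partial_s\partial_tK$. Safety forces $b=0$. Hence no non-trivial MMD covered by the convergence theorem of [21] is safe.

**Example 2 (Translation-invariant kernels).** Let $K(z,z')=k(|z-z'|/\sigma)$, where $k$ is bounded and $k'$ is locally absolutely continuous on $[0,\infty)$. Then $\alpha=-2k'(0)/\sigma$ and $b(s,t)=-k''(|s-t|/\sigma)/\sigma^2$. Safety is thus equivalent to

$$
\int_0^{t/\sigma}|k''|+\int_0^{(1-t)/\sigma}|k''|\le-2k'(0)\qquad\forall t\in[0,1].
$$

This holds for all $\sigma>0$ exactly when $\int_0^\infty|k''|\le-k'(0)$. If $k''$ is integrable or non-negative, boundedness of $k$ forces $k'(\infty)=0$, so that $\int_0^\infty k''=-k'(0)$. It follows that *the kernel is safe at all bandwidths if and only if $k$ is convex*. This is the condition in Pólya's criterion for positive definiteness [19]. The Laplace kernel $k(x)=e^{-x}$ satisfies it, with $\kappa\ge(2/\sigma)e^{-1/(2\sigma)}$.

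### 4.2. Unfairness Bounds

If $\kappa$ is bounded away from zero, the penalty enforces SP at a rate that does not depend on the instance. This includes $d_2^2$, for which $\alpha=1$ and $b=0$.

**Theorem 4 (Worst-case unfairness).** *Let $U=d^2_{\rm MMD}$ satisfy (3) with $\kappa\ge\kappa_0>0$. Then every minimizer $h$ of (1) satisfies*

$$
d_\infty(h)\le\min\Big\{d_\infty(m),\ \frac{p_0p_1}{\kappa_0\lambda}\Big\}.
$$

*For $U=d_2^2$, $\kappa_0=1$ and any $\eta\in[0,1]$, there is an instance with $d_\infty(m)=\eta$ in which equality holds for all $\lambda>0$.*

A weaker bound holds when the protected attribute is unavailable for prediction and the hypothesis space is restricted.

**Proposition 2 (Arbitrary features).** *Let $X$ be arbitrary. Let $\mathcal H$ be any family of $[0,1]$-valued hypotheses such that $g\circ h\in\mathcal H$ whenever $h\in\mathcal H$ and $g:[0,1]\to[0,1]$ is non-decreasing and 1-Lipschitz. If $U=d_2^2$, then every minimizer $h$ of (1) satisfies $d_\infty(h)\le(2\lambda)^{-1/2}$. For $p_0=p_1$ and every $\lambda\ge\frac12$, this bound is best possible.*

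## 5. Concluding Remarks

A non-trivial penalty cannot be safe and also have a smooth unbiased estimator with a light-tailed batch size. Giving up smoothness is an effective remedy. The energy distance and the squared Laplace MMD retain unbiased estimators from two samples per group, and they enforce SP at rate $1/\lambda$. This supports the choice of penalty in the experiments of [21].

Our results concern global minimizers of the population squared loss with two groups. The positive results do not automatically extend to the stationary points found by SGD. Theorem 1 does not cover batch sizes that adapt to the sampled predictions or algorithms that maintain auxiliary variables across batches.

# Appendix

Appendix A collects auxiliary results, and Appendix B proves the statements of the main text.

## A. Auxiliary Results

### A.1. Transport Costs

Let $G_a$ be the CDF of $M_a$, and set $G_a^{-1}(v)=\inf\{t\in[0,1]:G_a(t)\ge v\}$. With $W_2$ the 2-Wasserstein distance, define

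$$
\mathcal C(Q)=\sum_ap_aW_2^2(Q_a,M_a),\qquad B_a(t,u)=2\int_{G_a(t)}^u\big(G_a^{-1}(v)-t\big)\,\mathrm dv.
$$

Every $M\in\mathcal P^2$ arises from some instance, as one sees by taking $X'=Y$.

**Lemma 1 (Reduction).** *The pairs $Q^h$ of the minimizers of (1) are exactly the minimizers of $\mathcal C+\lambda U$ on $\mathcal P^2$, and these exist. Moreover,*

$$
\mathcal C(Q)=\sum_ap_a\int_0^1B_a(t,F_a(t))\,\mathrm dt. \tag{4}
$$

*For almost every $t$, the function $B_a(t,\cdot)$ decreases strictly on $[0,G_a(t)]$ and increases strictly on $[G_a(t),1]$.*

*Proof.* The prediction loss equals a constant plus $\sum_ap_a\mathbb E[(h(X)-m(X))^2|A=a]$. Using $V$, any coupling of $M_a$ and $Q_a$ can be realized as the law of $(m(X),h(X))$ given $A=a$. This proves the first claim. Existence follows from compactness and lower semi-continuity.

Next, recall that $W_2^2(Q_a,M_a)=\int_0^1(F_a^{-1}(v)-G_a^{-1}(v))^2\,\mathrm dv$. The integrand is the integral of $2|G_a^{-1}(v)-t|$ over all $t$ between the two quantiles. Up to null sets, $t$ lies between these quantiles exactly when $v$ lies between $G_a(t)$ and $F_a(t)$. Fubini's theorem gives (4). Finally, if $G_a$ is continuous at $t$, then $G_a^{-1}(v)-t$ is positive for $v>G_a(t)$ and negative for $v<G_a(t)$. ∎

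**Lemma 2 (Truncation).** *For all $Q\in\mathcal P^2$ and $c\ge0$, the pair $Q^c$ is well-defined, and the following hold.*

(a) *$\mathcal C(Q^c)\le\mathcal C(Q)+2p_0p_1\int_0^1(|\Delta|-c)_+\,\mathrm dt$.*

(b) *If $d_\infty(M)\le c$, then $\mathcal C(Q^c)\le\mathcal C(Q)$.*

(c) *If $d_\infty(M)\le c<d_\infty(Q)$, then some pair $R$ with CDF difference $T_c\Delta$ satisfies $\mathcal C(R)<\mathcal C(Q)$.*

*Proof.* The function $F_a^c$ is the pointwise median of $F_a$ and $\bar F\pm p_{1-a}c$. It is therefore non-decreasing and right-continuous. It agrees with $F_a$ outside $[0,1)$, so it is a CDF.

Fix $t$, and put $v_0=\bar F(t)+p_1x$ and $v_1=\bar F(t)-p_0x$. The Lipschitz function $x\mapsto\sum_ap_aB_a(t,v_a)$ has, almost everywhere, the derivative

$$
2p_0p_1\big(G_0^{-1}(v_0)-G_1^{-1}(v_1)\big).
$$

Its modulus is at most $2p_0p_1$, which proves (a).

Now let $d_\infty(M)\le c$. If $x>c$, then $s=G_0^{-1}(v_0)$ satisfies $G_1(s)\ge v_0-c>v_1$, so the derivative is non-negative. By symmetry it is non-positive for $x<-c$. This proves (b).

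For (c), define the CDFs

$$
\tilde F_0=\min\{F_0,\max\{F_1,G_1\}+c\},\qquad\tilde F_1=\max\{F_1,\min\{F_0-c,G_1\}\}.
$$

Where $\Delta\le c$, they equal $F_0$ and $F_1$. Where $\Delta>c$, both $\tilde F_1$ and $\tilde F_0-c$ equal the projection of $G_1$ onto $[F_1,F_0-c]$. Hence $\tilde F_0-\tilde F_1=\min\{\Delta,c\}$.

If $\tilde F_1>F_1$, then $\tilde F_1\le G_1$. If $\tilde F_0<F_0$, then $\tilde F_0\ge G_1+c\ge G_0$. So $\tilde F_a$ lies between $F_a$ and $G_a$. Repeating the operation with the groups interchanged yields a pair $R$ with difference $T_c\Delta$ whose CDFs still lie between $F_a$ and $G_a$. By right-continuity, $\{|\Delta|>c\}$ contains an interval, and there at least one CDF has moved. Lemma 1 gives the strict inequality. ∎

### A.2. Potentials

Suppose that $U$ has a smooth estimator with $\mathbb E[N]<\infty$, and write $\pi_n=\mathbb P[N=n]$. Define the *potentials*

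$$
\phi_a(z;Q)=\sum_n\pi_n\sum_{i=1}^n\mathbb E_Q\big[u_n|_{Z_i^a=z}\big],
$$

where the indicated argument is frozen at $z$. This series and its first two $z$-derivatives converge uniformly. Thus $\phi_a$, $\phi_a'$ and $\phi_a''$ are continuous on the compact set $[0,1]\times\mathcal P^2$.

For $Q(s)=(1-s)Q+sR$, termwise differentiation gives

$$
\frac{\mathrm d}{\mathrm ds}U(Q(s))=\sum_a\int\phi_a(z;Q(s))\,(R_a-Q_a)(\mathrm dz). \tag{5}
$$

Likewise, if $Q_a=\sum_iw_{a,i}\delta_{x_{a,i}}$, then $U(Q)$ is $C^2$ in $x$, its Hessian is continuous in $(w,x)$, and

$$
\partial U/\partial x_{a,i}=w_{a,i}\,\phi_a'(x_{a,i};Q). \tag{6}
$$

**Lemma 3 (Optimality conditions).**

(a) *If $Q_0=Q_1$, then both potentials are constant in $z$.*

(b) *Let $h$ minimize (1), and suppose that $\lambda\|\phi_a''(\cdot;Q^h)\|_\infty<2p_a$ for both $a$. Then $h(X)$ is almost surely the unique minimizer on $[0,1]$ of*

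$$
t\mapsto p_A(t-m(X))^2+\lambda\phi_A(t;Q^h),
$$

*and $|h(X)-m(X)|\le\lambda\|\phi_A'(\cdot;Q^h)\|_\infty/p_A$.*

*Proof.* (a) Let $Q=(\nu,\nu)$. This pair minimizes $U$. Applying (5) with $R=(\delta_z,\nu)$ and $R=(\nu,\delta_z)$ gives $\phi_a(z;Q)-\int\phi_a(\cdot;Q)\,\mathrm d\nu\ge0$ for both $a$. Taking $R=(\delta_z,\delta_z)$ shows that these two quantities sum to zero. Hence both vanish.

(b) The displayed function, which we call $f_X$, is strictly convex. Let $\tau(X)$ be its minimizer. Using $V$, construct a hypothesis that predicts $\tau(X)$ with probability $\epsilon$ and otherwise behaves like $h$. By (5), the derivative of its objective value at $\epsilon=0$ is

$$
\sum_a\mathbb E\big[f_X(\tau(X))-f_X(h(X))\,\big|\,A=a\big].
$$

This is negative unless $h(X)=\tau(X)$ almost surely. The last claim follows from $f_X(\tau(X))\le f_X(m(X))$. ∎

### A.3. The Tail Threshold

We use Denjoy's theorem [10], a special case of the Denjoy–Carleman theorem [15, Theorem 1.3.8]. It states that if $q\in C^\infty([0,1])$ satisfies

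$$
\|q^{(k)}\|_\infty\le C^{k+1}\big(k\log(e+k)\big)^k\qquad\forall k\ge1 \tag{7}
$$

and vanishes on a non-degenerate interval, then $q\equiv0$.

**Lemma 4 (Quasi-analyticity).** *Let $Q(s)=(1-s)Q+sR$, where $Q_0,Q_1,R_0,R_1$ have the same finite support. Let $N$ satisfy $(\mathrm T_2)$, and let $v_n:[0,1]^{2n}\to\mathbb R$ be uniformly bounded. If $q(s)=\sum_n\pi_n\mathbb E_{Q(s)}[v_n]$ vanishes on a non-degenerate interval, then it vanishes on $[0,1]$.*

*Proof.* The atom probabilities $w_{a,i}(s)$ are affine in $s$ and bounded away from zero on $[-r_0,1+r_0]$ for some $r_0>0$. For $x>0$ we have $|x+\mathrm iy|\le x+y^2/(2x)$. Hence, for $s\in[0,1]$ and complex $|\zeta|\le r_0$,

$$
\sum_i|w_{a,i}(s+\zeta)|\le1+C|\zeta|^2.
$$

The polynomial $P_n(s)=\mathbb E_{Q(s)}[v_n]$ therefore satisfies $|P_n(s+\zeta)|\le C\exp(Cn|\zeta|^2)$. Cauchy's estimate with radius $r_0\min\{1,\sqrt{k/n}\}$ yields

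$$
|P_n^{(k)}(s)|\le C^{k+1}k!\,\big(1+(n/k)^{k/2}\big). \tag{8}
$$

Put $L=\log(e+k)$ and write $n=xkL^2$. If $x\ge1$, then $\log(e+n)\le(3+\log x)L\le4x^{1/4}L$, and so $n/\log^2(e+n)\ge k\sqrt x/16$. Let $c$ be the constant in $(\mathrm T_2)$. Since $\sqrt x\le(16/c)\exp(c\sqrt x/16)$, we obtain for all $n$ that

$$
(n/k)^{k/2}=L^kx^{k/2}\le L^k\Big(1+(16/c)^k\exp\big(cn/\log^2(e+n)\big)\Big).
$$

Summing (8) against $\pi_n$ shows that $q$ is smooth and satisfies (7). Denjoy's theorem completes the proof. ∎

**Lemma 5 (An estimable hinge).** *Let $\beta>2$ and $\omega(n)=n/\log^\beta(e+n)$. There is a continuous function $\Lambda:[-1,1]\to[0,1]$ that vanishes on $[-1,0]$, increases strictly on $[0,1]$ and satisfies*

$$
\Lambda(\mathbb E[W_1])=\sum_{n\ge0}\mathbb E[v_n(W_1,\dots,W_n)]
$$

*for all i.i.d. $W_i\in[-1,1]$. Here each $v_n$ is a polynomial that is bounded on $[-1,1]^n$, together with all its partial derivatives, by a constant $c_n>0$, and $\sum_nc_ne^{\omega(n)}<\infty$.*

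*Proof.* Put $\gamma=\beta/2$ and choose $\gamma'\in(1,\gamma)$. Let $S$ be the sum of independent uniform variables on $[0,l_k]$, where $l_k=1/(k\log^{\gamma'}(e+k))$ for $k\ge1$. As $\sum_kl_k<\infty$, the variable $S$ is bounded, and $\mathbb P[S<x]>0$ for all $x>0$.

Take a continuous compactly supported $r$ with $r(x)=x_+$ for $x\le1$, and set $\Lambda(x)=\mathbb E[r(x-S)]$. This function has the required shape on $[-1,1]$. Its Fourier transform satisfies

$$
|\hat\Lambda(\xi)|\le C\prod_k\min\Big\{1,\frac2{l_k|\xi|}\Big\}\le C\exp\Big(-\frac{|\xi|}{2e\log^{\gamma'}(e+|\xi|)}\Big), \tag{9}
$$

because each factor with $k\le|\xi|/(2e\log^{\gamma'}(e+|\xi|))$ is at most $1/e$. We normalize it so that $\Lambda(x)=\int\hat\Lambda(\xi)e^{\mathrm i\xi x}\,\mathrm d\xi$.

Define the following functions of $\xi$:

$$
\vartheta=\log^{-\gamma}(e+|\xi|),\qquad\tau=(1+|\xi|)/\vartheta,\qquad\sigma=\sqrt{\tau^2+\xi^2}.
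$$

Then $\vartheta\le1$ and $\sigma\le\tau e^{\vartheta^2/2}$. Set

$$
v_n(w)=\operatorname{Re}\int\hat\Lambda(\xi)\frac{e^{-\tau}}{n!}\prod_{j=1}^n(\tau+\mathrm i\xi w_j)\,\mathrm d\xi,\qquad c_n=\int|\hat\Lambda(\xi)|\frac{e^{-\tau}\sigma^n}{n!}\,\mathrm d\xi.
$$

Each factor of the product and its derivative have modulus at most $\sigma$. Thus $c_n$ bounds $v_n$ and its partial derivatives.

If $n\ge|\xi|$, then $\omega(n)\le\vartheta^2n$. If $n<|\xi|$, then $\omega(n)\le C+\omega(|\xi|)\le C+|\xi|\vartheta$, since $\omega$ is eventually increasing. Using $e^{3x/2}-1\le4x$ on $[0,1]$, we find

$$
\sum_ne^{\omega(n)}\frac{e^{-\tau}\sigma^n}{n!}\le\exp\big(C+|\xi|\vartheta+\sigma e^{\vartheta^2}-\tau\big)\le\exp\big(C+5(1+|\xi|)\vartheta\big).
$$

As $\gamma>\gamma'$, this is integrable against $|\hat\Lambda|$ by (9). Hence $\sum_nc_ne^{\omega(n)}<\infty$. Finally, with $x=\mathbb E[W_1]$, Fubini's theorem gives

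$$
\sum_n\mathbb E[v_n(W_1,\dots,W_n)]=\operatorname{Re}\int\hat\Lambda(\xi)e^{-\tau}e^{\tau+\mathrm i\xi x}\,\mathrm d\xi=\Lambda(x).\qquad∎
$$

## B. Proofs

**Proof of Proposition 1.** Clearly $d_\infty(m)=\eta$. Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space of $K$. Let $\psi$ be the multiple of $K(\cdot,z)$ with $\psi'(y)=1$, and note that $\psi'(z)=0$.

Put $\mu=2p_0p_1d$. Let $h^\circ$ predict $z$ when $m(X)=z$ and $y$ otherwise. This hypothesis satisfies exact parity. For small $d$, the function

$$
t\mapsto p_A(t-m(X))^2-(-1)^A\mu\psi(t)
$$

is convex, and its derivative vanishes at $h^\circ(X)$. Taking expectations given $A=a$ and summing over $a$ shows that every $h$, with $Q=Q^h$, satisfies

$$
\mathbb E[(h^\circ-m)^2]\le\mathbb E[(h-m)^2]-\mu\int\psi\,\mathrm d(Q_0-Q_1).
$$

Let $h$ be optimal, and set $f=\int K(\cdot,t)\,(Q_0-Q_1)(\mathrm dt)$, so that $U(Q)=\|f\|_K^2$. Comparing $h$ with $h^\circ$ gives $\lambda\|f\|_K^2\le\mu\|\psi\|_K\|f\|_K$. The Gaussian Hilbert norm controls the sup norms of the first two derivatives. Therefore

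$$
\lambda\|f'\|_\infty+\lambda\|f''\|_\infty\le Cd
$$

with $C$ independent of $\lambda$.

The penalty has a smooth estimator with $N=2$. Its potentials are $2f$ and $-2f$ up to constants. For small $d$, Lemma 3(b) thus applies for all $\lambda$ simultaneously. In group $a$, the hypothesis $h$ takes one value $z_a$ where $m(X)=z$ and one value $y_a$ elsewhere. These lie within $Cd$ of $z$ and $y$, respectively, and

$$
p_0(z_0-z)+\lambda f'(z_0)=0,\qquad p_1(z_1-z)-\lambda f'(z_1)=0.
$$

Suppose that $z_0=z_1$. Adding the equations gives $z_0=z$, and hence

$$
0=f'(z)=\eta\big(\partial_1K(z,y_0)-\partial_1K(z,y_1)\big).
$$

Since $y-z\ne\sigma$, we have $\partial_2\partial_1K(z,y)\ne0$, so $\partial_1K(z,\cdot)$ is injective near $y$. Thus $y_0=y_1$ and $f=0$. Lemma 3(b) then gives $h=m$, which contradicts $y_0=y_1$. Therefore $z_0\ne z_1$, and $|\Delta(\min\{z_0,z_1\})|=1-\eta$. ∎

**Proof of Theorem 1.** Note that $(\mathrm T_\beta)$ with $\beta\le2$ implies $(\mathrm T_2)$. Define

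$$
g(z;Q)=\phi_0'(z;Q)/p_0-\phi_1'(z;Q)/p_1.
$$

*Step 1: $g$ is not identically zero.* Given $Q$, let $\bar Q=p_0Q_0+p_1Q_1$. By (5), the derivative of $U$ along the segment from $Q$ to $(\bar Q,\bar Q)$ equals

$$
-p_0p_1\int(\phi_0/p_0-\phi_1/p_1)\,\mathrm d(Q_0-Q_1).
$$

If $g\equiv0$, the integrand is constant, and so $U(Q)=U(\bar Q,\bar Q)=0$ for all $Q$. This contradicts non-triviality. By continuity of $g$, there are thus distinct points $z_1,\dots,z_k\in(0,1)$ and a pair $R$ such that $g(z_1;R)\ne0$ and both $R_0$ and $R_1$ have support $\{z_1,\dots,z_k\}$.

*Step 2: $g$ is non-zero at a large shared atom.* Choose $\nu$ with the same support and $\nu(\{z_1\})>1-\eta/2$. Let $Q(s)=(1-s)(\nu,\nu)+sR$, with atom probabilities $w_{a,i}=w_{a,i}(s)$. The function $s\mapsto g(z_1;Q(s))$ has the form required in Lemma 4 and is non-zero at $s=1$. It is therefore non-zero along a sequence $s\downarrow0$. From now on, $s$ is a sufficiently small member of this sequence.

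*Step 3: The instance.* Put

$$
y_{a,i}=z_i+\frac\lambda{2p_a}\phi_a'(z_i;Q(s)).
$$

By Step 2, $y_{0,1}\ne y_{1,1}$. Set $m_{a,i}=y_{a,i}$ for $i\ge2$, and set

$$
m_{0,1}=m_{1,1}=\frac{\sum_ap_aw_{a,1}y_{a,1}}{\sum_ap_aw_{a,1}}.
$$

By Lemma 3(a), $m_{a,i}\to z_i\in(0,1)$ as $s\to0$. Define the instance by $\mathbb P[X'=i|A=a]=w_{a,i}$ and $Y=m_{A,X'}$. Then $M_0$ and $M_1$ both give mass greater than $1-\eta/2$ to the same point. This proves the first assertion.

*Step 4: Predictors that ignore $V$.* Up to a constant, the objective value of the hypothesis $x_{A,X'}$ is

$$
\Phi_s(x)=\sum_{a,i}p_aw_{a,i}(x_{a,i}-m_{a,i})^2+\lambda U\Big(\sum_iw_{0,i}\delta_{x_{0,i}},\sum_iw_{1,i}\delta_{x_{1,i}}\Big).
$$

Let $x^\circ_{a,i}=z_i$. By (6), the partial derivatives of $\Phi_s$ at $x^\circ$ are $2p_aw_{a,i}(y_{a,i}-m_{a,i})$. They vanish for $i\ge2$. For $i=1$ they are non-zero and sum to zero. Hence $\nabla\Phi_s(x^\circ)$ is a non-zero normal vector of the hyperplane $\Pi=\{x:x_{0,1}=x_{1,1}\}$, which contains $x^\circ$.

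At $s=0$, the penalty term attains its minimum at the interior point $x^\circ$. So $\nabla^2\Phi_0(x^\circ)$ is positive definite. By continuity, there is a fixed open ball $\mathcal B\subset(0,1)^{2k}$ around $x^\circ$ on which $\Phi_s$ is strictly convex for all small $s$.

*Step 5: Every minimizer separates the shared atom.* Let $h_s$ be any minimizer of (1). We have $\mathcal C(Q^{h_s})\le\Phi_s(x^\circ)\to0$. Hence $Q^{h_s}\to(\nu,\nu)$, uniformly over the choice of minimizers. By Lemma 3(a) and uniform continuity, the first two derivatives of $\phi_a(\cdot;Q^{h_s})$ tend to zero uniformly.

For small $s$, Lemma 3(b) therefore shows that $h_s(X)=x_{A,X'}$ almost surely for some $x\in\mathcal B$. Optimality gives $\nabla\Phi_s(x)=0$, and thus $x\ne x^\circ$. By strict convexity,

$$
\langle\nabla\Phi_s(x^\circ),x^\circ-x\rangle=\langle\nabla\Phi_s(x^\circ)-\nabla\Phi_s(x),x^\circ-x\rangle>0.
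$$

Hence $x\notin\Pi$. Evaluating the CDFs at $\min\{x_{0,1},x_{1,1}\}$ yields

$$
d_\infty(h_s)\ge w_{0,1}+w_{1,1}-1>1-\eta.
$$

*Step 6: Densities.* Fix this instance. In both $M_0$ and $M_1$, replace each atom by the Gaussian distribution with the same center and variance $\epsilon$, conditioned on $[0,1]$. This does not increase their total variation distance.

The function $\mathcal C+\lambda U$ is jointly continuous in $(Q,M)$. As $\epsilon\to0$, every limit point of minimizers is therefore a minimizer for the original instance. The set $\{Q:d_\infty(Q)>1-\eta\}$ is weakly open. By compactness, it contains all minimizers once $\epsilon$ is small. ∎

**Proof of Theorem 2.** Enumerate the non-degenerate closed intervals $I_j\subset(0,1)$ with rational endpoints. For each $j$, choose two $C^2$ functions with values in $[0,1]$:

- a non-increasing function $\chi_j$ that equals $1$ to the left of $I_j$ and $0$ to its right;
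- a function $\zeta_j$ that equals $1$ on $I_j$ and vanishes outside the concentric interval of triple length.

With $p=\min\{p_0,p_1\}$ and $\bar Q=p_0Q_0+p_1Q_1$, set

$$
D_j(Q)=\int\chi_j\,\mathrm d(Q_0-Q_1)=\int_{I_j}\Delta\cdot(-\chi_j')\,\mathrm dt,\qquad S_j(Q)=\frac1p\int\zeta_j\,\mathrm d\bar Q.
$$

Thus $D_j$ is an average of $\Delta$ over $I_j$. The oscillation of $\Delta$ on $I_j$ is at most $\max_aQ_a(I_j)\le S_j$. Consequently,

$$
\pm D_j(Q)>S_j(Q)\quad\Longrightarrow\quad\pm\Delta>0\text{ on }I_j. \tag{10}
$$

With $\Lambda$ from Lemma 5, define

$$
U(Q)=\sum_j\epsilon_j\sum_\pm\Lambda\Big(\frac p2\big(\pm D_j(Q)-S_j(Q)\big)\Big).
$$

The argument of $\Lambda$ is the expectation of $\ell_j^\pm(Z^0_1,Z^1_1)$, where

$$
\ell_j^\pm(z,z')=\pm\frac p2\big(\chi_j(z)-\chi_j(z')\big)-\frac12\big(p_0\zeta_j(z)+p_1\zeta_j(z')\big)\in[-1,1].
$$

Choose the weights $\epsilon_j>0$ so that $\sum_{j,\pm}\epsilon_j(1+\|\ell_j^\pm\|)^2<\infty$. Then $U$ is continuous and non-negative, and it vanishes when $Q_0=Q_1$.

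*The estimator.* By Lemma 5, $U(Q)=\sum_{n\ge0}\mathbb E_Q[\tilde u_n]$ with

$$
\tilde u_n=\sum_{j,\pm}\epsilon_j\,v_n\big(\ell_j^\pm(Z^0_1,Z^1_1),\dots,\ell_j^\pm(Z^0_n,Z^1_n)\big).
$$

The chain rule gives $\|\tilde u_n\|\le C(1+n)^2c_n$. Absorb the constant $\tilde u_0$ into $\tilde u_1$. Let $\pi_n$ be proportional to $(1+n)^2c_n$ for $n\ge1$, and set $u_n=\tilde u_n/\pi_n$. This is a smooth estimator, and $(\mathrm T_\beta)$ holds with $c=\frac12$.

*Safety and faithfulness.* We claim that

$$
0\le c<d_\infty(Q)\quad\Longrightarrow\quad U(Q^c)<U(Q). \tag{11}
$$

Truncation leaves each $S_j$ unchanged. If the term $(j,\pm)$ is positive for $Q^c$, then (10) gives $\pm T_c\Delta>0$ on $I_j$. There we have $\pm\Delta\ge\pm T_c\Delta$, so the same term is at least as large for $Q$. Hence truncation increases no term.

Now choose $t\in(0,1)$ that is not an atom of $\bar Q$ and satisfies $|\Delta(t)|>c$. Let $I_j$ shrink to $t$, and take the sign of $\Delta(t)$. The corresponding values of $\Lambda$ converge to $\Lambda(p|\Delta(t)|/2)$ for $Q$ and to the strictly smaller number $\Lambda(pc/2)$ for $Q^c$. So some term decreases strictly, which proves (11).

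Taking $c=0$ in (11) shows that $U$ is faithful. Taking $c=d_\infty(M)$ and using Lemma 2(b) shows that no $Q$ with $d_\infty(Q)>d_\infty(M)$ minimizes $\mathcal C+\lambda U$. Thus $U$ is safe. ∎

**Proof of Theorem 3.** The IPM depends on $Q$ only through $\Delta$. Sufficiency therefore follows from (2) and Lemma 2(c) with $c=d_\infty(M)$.

Conversely, let $U=\rho(\mathcal D_\Psi)$ be safe. Let $\Gamma$ be $\frac12$-Lipschitz with $\Gamma(0)=\Gamma(1)=0$. Let $R$ have the CDFs $H_0(t)=t+p_1\Gamma(t)$ and $H_1(t)=t-p_0\Gamma(t)$, and consider an instance with $M=R^c$. Each $G_a$ is a homeomorphism of $[0,1]$ with slopes in $[\frac12,\frac32]$, and $G_0-G_1=T_c\Gamma$.

Let $Q$ minimize $\mathcal C+\lambda U$. By safety, $|\Delta|\le c$. Define

$$
s_a(t)=G_a^{-1}(F_a(t)),\qquad e_a(t)=s_a(t)-t,\qquad r=\Gamma-T_c\Gamma.
$$

By (4), the derivative of $\mathcal C((1-\epsilon)Q+\epsilon R)$ at $\epsilon=0$ is $2\int_0^1\sum_ap_ae_a(H_a-F_a)\,\mathrm dt$. Writing $H_a-F_a=(G_a(t)-G_a(s_a))+(H_a-G_a)$ gives

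$$
\sum_ap_ae_a(H_a-F_a)\le-\frac12\sum_ap_ae_a^2+p_0p_1(e_0-e_1)r. \tag{12}
$$

We show that the right-hand side is non-positive. This is clear unless $(e_0-e_1)r>0$. By symmetry, suppose that $r(t)>0$ and $s_0>s_1$. Strict monotonicity gives, for both $a$,

$$
T_c\Gamma(s_a)=G_0(s_a)-G_1(s_a)<G_0(s_0)-G_1(s_1)=\Delta(t)\le c.
$$

Hence $\Gamma(s_a)<c$, and $r(t)=\Gamma(t)-c\le\frac12|e_a|$ for both $a$. Therefore $(e_0-e_1)r\le\frac12(e_0^2+e_1^2)$. As $p_0p_1\le p_a$, the right-hand side of (12) is non-positive.

The directional derivative of $\mathcal C$ is thus at most zero. Since $U$ is convex, optimality of $Q$ forces $U(Q)\le U(R)$. As $\lambda\to0$, we have $\mathcal C(Q)\le\lambda U(M)\to0$, so $Q\to M=R^c$. It follows that $\mathcal D_\Psi(R^c)\le\mathcal D_\Psi(R)$.

For any pair with bounded densities, $\Delta$ is a positive multiple of some such $\Gamma$. By homogeneity, (2) holds for these pairs. They are weakly dense, and $Q\mapsto Q^c$ is weakly continuous. Weak continuity of $\mathcal D_\Psi$ extends (2) to all pairs. ∎

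**Proof of Corollary 1.** Let $\mathcal E(f)$ be the right-hand side of (3) with $f$ in place of $\Delta$. Expanding the square shows that

$$
\mathcal E(f)=\int\kappa f^2\,\mathrm dt+\frac12\iint|b(s,t)|\big(f(s)+\operatorname{sgn}(b(s,t))f(t)\big)^2\,\mathrm ds\,\mathrm dt. \tag{13}
$$

As $T_c$ is odd and 1-Lipschitz, truncation does not increase the second term. If $\kappa\ge0$, it does not increase the first term either, and (2) follows.

Conversely, suppose that the penalty is safe. The MMD is weakly continuous, so (2) holds by Theorem 3. By homogeneity, $\mathcal E(T_1f)\le\mathcal E(f)$ for all Lipschitz $f$ vanishing at $0$ and $1$. Dominated convergence extends this to all bounded measurable $f$.

For an interval $I$, put $b_I(s)=|I|^{-1}\int_Ib(s,t)\,\mathrm dt$. Let $f=1$ on $I$ and $f=-\operatorname{sgn}b_I$ elsewhere. Then $T_1(f+\epsilon\mathbf 1_I)=f$ for $\epsilon>0$. So the derivative of $\mathcal E(f+\epsilon\mathbf 1_I)$ at $\epsilon=0$ is non-negative, which implies

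$$
\frac1{|I|}\int_I\alpha\ge\int_0^1|b_I|-2\int_I|b_I|.
$$

Almost every $t$ is a Lebesgue point of both $\alpha$ and the $\mathcal L^1$-valued map $t\mapsto b(\cdot,t)$. As $I$ shrinks to such a point, $b_I\to b(\cdot,t)$ in $\mathcal L^1$, and the last integral tends to zero. Thus $\kappa(t)\ge0$. ∎

**Proof of Theorem 4.** The bound $d_\infty(h)\le d_\infty(m)$ follows from Corollary 1. Put $c=p_0p_1/(\kappa_0\lambda)$. If $d_\infty(Q)>c$, then (13) gives

$$
\lambda\big(U(Q)-U(Q^c)\big)\ge\lambda\kappa_0\int(|\Delta|+c)(|\Delta|-c)_+\,\mathrm dt>2p_0p_1\int(|\Delta|-c)_+\,\mathrm dt.
$$

By Lemma 2(a), $Q$ is not optimal. This proves the upper bound.

For equality, take $M_0=\delta_0$ and $M_1=(1-\eta)\delta_0+\eta\delta_1$. For $t\in(0,1)$ we have

$$
B_0(t,u)=2t(1-u),\qquad B_1(t,u)=2(1-t)(u-1+\eta)_++2t(1-\eta-u)_+.
$$

With $\mu(t)=\min\{p_0t,p_1(1-t)\}$, it follows that

$$
\mathcal C(Q)+\lambda d_2^2(Q)\ge\int_0^1\big(2\mu(\eta-\Delta)_++\lambda\Delta^2\big)\,\mathrm dt.
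$$

The integrand is uniquely minimized by $\Delta^\star=\min\{\eta,\mu/\lambda\}$. The resulting lower bound is attained by

$$
(F_0,F_1)=\begin{cases}(1-\eta+\Delta^\star,\ 1-\eta)&\text{on }[0,p_1),\\(1,\ 1-\Delta^\star)&\text{on }[p_1,1).\end{cases}
$$

These are CDFs because $\mu$ increases up to $p_1$ and decreases afterwards. Hence every minimizer has $\Delta=\Delta^\star$, and its unfairness is $\Delta^\star(p_1)=\min\{\eta,p_0p_1/\lambda\}$. ∎

**Proof of Proposition 2.** Let $h$ be optimal, fix $t\in[0,1)$, and put $F=\mathbb P[h(X)\le t]$. For $0<s<1-t$, let $g(z)=z-\min\{(z-t)_+,s\}$. Both $g\circ h$ and $s+g\circ h$ belong to $\mathcal H$. Both collapse the interval $[t,t+s]$ to a point, and so both reduce $d_2^2$ by

$$
\int_t^{t+s}\Delta^2=s\Delta(t)^2+o(s).
$$

The first hypothesis lowers only predictions above $t$, each by at most $s$. As $Y\le1$, it raises the loss by at most $2s(1-t)(1-F)+o(s)$. The second raises only predictions below $t+s$. As $Y\ge0$, it raises the loss by at most $2stF+o(s)$. Optimality thus implies

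$$
\lambda\Delta(t)^2\le2\min\{(1-t)(1-F),\,tF\}\le2\sqrt{t(1-t)F(1-F)}\le\tfrac12.
$$

For sharpness, fix $0<\varepsilon<(2\lambda)^{-1/2}\le1$. Let $X$ be uniform on $\{0,1\}$, let $Y=X$, and let $\mathbb P[A=X|X]=(1+\varepsilon)/2$. Let $\mathcal H$ contain all maps from $\{0,1\}$ to $[0,1]$. Every non-constant hypothesis has unfairness $\varepsilon$, and every constant one has objective value at least $\frac14$. The hypothesis with $h(0)=(1-s)/2$ and $h(1)=(1+s)/2$ has objective value $(1-s)^2/4+\lambda\varepsilon^2s$, which is below $\frac14$ for small $s>0$. Thus every minimizer has unfairness $\varepsilon$. ∎
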